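# Sharp Bounds on Counterfactual Unfairness when Hidden Confounders Change Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun, Peña and Daoud (2026a) proved that hidden confounding among the features has no effect on counterfactual fairness. Their theorem requires that each feature is monotone in a scalar noise term, that the protected attribute is unconfounded, and that the fitted model matches the data exactly. We relax all three conditions at once. A hidden variable H may enter every structural equation in an arbitrary way and may also cause the protected attribute A. We prove that the latent representation of a flow that ignores H changes, under an intervention on A, by at most 2c(I + ε) in mean square. Here I is the mutual information between H and the features given A, ε is the Kullback–Leibler error of the fit, and c is an explicit overlap constant that equals 2 for an unconfounded attribute. The bound needs no smoothness, does not depend on the number n of features, and reduces to the earlier theorem when I = ε = 0. For every observed distribution with conditional densities, the constant 2c is optimal, and no other method has a smaller worst-case error to first order in I/n. A Hellinger version covers rare violations of arbitrary form.

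**Keywords:** Counterfactual Fairness, Hidden Confounding, Sensitivity Analysis, Transportation Inequalities

## 1. Introduction

A prediction about a person is counterfactually fair if it would have been the same had that person's protected attribute been different (Kusner et al., 2017). The other world is never observed, so any guarantee of this kind rests on assumptions. It matters how much of the guarantee survives when they fail.

Consider a lender who scores applicants from an earnings history $X=(X_1,\dots,X_n)$ and must not discriminate by sex $A$. The lender replaces each $X_i$ by its rank among applicants of the same sex with the same earlier history, and trains on these ranks. Braun et al. (2026a, Theorem 8) give conditions under which this is exactly fair, however strongly the noise terms of the $X_i$ are confounded. We call their result the *invariance theorem*.

Now suppose that an unrecorded duty of care $H$ lowers earnings more for women than for men. A woman with this duty would have held a higher rank as a man. Her counterfactual earnings are no longer a function of her record, and the invariance theorem says nothing, even if the effect of $H$ is tiny. It is equally silent when $H$ is associated with $A$, or when the ranks are estimated imperfectly.

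Braun et al. leave open both robustness to such violations and behaviour with many variables. We address both, and make three contributions.

1. We bound the counterfactual error of a model that ignores $H$ by $2c(I+\varepsilon)$, in any dimension (Theorem 6). The invariance theorem is the case $I=\varepsilon=0$. The violations need not be small: with $k$ hidden types that have unrelated mechanisms, the error summed over all features is at most $2c(\log k+\varepsilon)$.
2. We prove a matching lower bound for every method and every observed distribution with conditional densities (Theorem 9). For an unconfounded attribute with equally likely values, we find the identified set of the error and the minimax risk exactly.
3. We prove a version in Hellinger distance (Theorem 10). It remains informative when a small part of the population follows arbitrary mechanisms and $I$ is infinite.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. The proofs are in Appendix A.

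## 2. Background

All spaces are standard Borel, all maps are Borel, and we fix jointly measurable versions of conditional laws. We write $|\cdot|$ for the Euclidean norm, $\gamma_n$ for $\mathcal N(0,I_n)$, $\Phi$ for the standard normal distribution function, and $W_2$ for the quadratic Wasserstein distance. Logarithms are natural, and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Definition 1 (SCM and Counterfactual)** *We consider structural causal models (SCMs) with a non-constant protected attribute $A$, real features $X_1,\dots,X_n$, and equations*
$$X_i=f_i(U_i,X_{<i},A,H),\qquad i=1,\dots,n.$$
*The noise $U=(U_1,\dots,U_n)\in\mathbb R^n$ and the variable $H$, which takes values in any space, are exogenous and unobserved. Solving the equations in order gives $X=F_{A,H}(U)$. The counterfactual under $A\leftarrow a$ is $X_a=F_{a,H}(U)$.*

Let $\pi$ be the law of $A$. Let $P_a$ be the law of $X$ given $A=a$, and $P_{a,h}$ its law given $(A,H)=(a,h)$.

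**Definition 2 (Normal Scores)** *For a law $p$ on $\mathbb R$ and $t\in(0,1)$, put*
$$r_p(y,t)=\Phi^{-1}\big(p((-\infty,y))+t\,p(\{y\})\big),$$
*with the convention $\Phi^{-1}(0)=\Phi^{-1}(1)=0$. For a law $P$ on $\mathbb R^n$ with successive conditional laws $P^i(\cdot\mid y_{<i})$, the score map $R_P$ has coordinates*
$$R_P(y,t)_i=r_{P^i(\cdot\mid y_{<i})}(y_i,t_i).$$
*The decoder $y=G_P(v)$ is defined recursively by letting $y_i$ be the $\Phi(v_i)$-quantile of $P^i(\cdot\mid y_{<i})$.*

This is the transform of Rosenblatt (1952), with $t$ used only to break ties. If $Y\sim P$ and $\xi$ is independent and uniform on $(0,1)^n$, then (Rüschendorf, 2009)
$$R_P(Y,\xi)\sim\gamma_n\qquad\text{and}\qquad G_P(R_P(Y,\xi))=Y\ \text{ almost surely}.\tag{1}$$

**Causal Graphical Normalizing Flows** A *working model* is any family $Q=(Q_a)$ of laws fitted to $(P_a)$. It defines an SCM without confounding, in which the features are $G_{Q_A}$ applied to an independent standard normal vector. The main example is a causal graphical normalizing flow (CGNF) with independent normal latents (Balgi et al., 2024). There $G_{Q_a}$ is the flow, the scores are its latent variables, and $\xi$ plays no role.

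**Definition 3 (Counterfactual Error and Unfairness)** *Let $A'\sim\pi$ and $\xi$ be independent of each other and of the SCM. Put*
$$V=R_{Q_A}(X,\xi),\qquad V'=R_{Q_{A'}}(X_{A'},\xi).$$
*The counterfactual error of the working model, and the unfairness of a predictor $g(V)$, are*
$$\Delta=\mathbb E|V-V'|^2,\qquad \mathrm{UF}(g)=\mathbb E\big(g(V)-g(V')\big)^2.$$

The working model asserts that $V'=V$, so $\Delta$ is its error in latent units. If a CGNF has $K$-Lipschitz decoders, its error in the original units satisfies $\mathbb E|G_{Q_{A'}}(V)-X_{A'}|^2\le K^2\Delta$. The quantity $\mathrm{UF}$ is the population form of the score used in the experiments of Braun et al. (2026a).

## 3. Related Work

Monotonicity in a scalar noise term identifies counterfactuals in unconfounded models (Nasr-Esfahany et al., 2023; Chen and Du, 2025). The counterfactual map is then a Knothe–Rosenblatt map (De Lara and Ganassali, 2025), and Plečko and Meinshausen (2020) use the resulting preservation of quantiles for fair prediction. Braun et al. (2026a) allow arbitrary dependence among the noise terms. Tan et al. (2026) and Braun et al. (2026b) study non-monotone mechanisms but keep them invertible, so that counterfactuals remain deterministic. In our models the counterfactual is in general random given the data.

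Several authors bound what cannot be identified. Wu et al. (2019) derive bounds for counterfactual fairness, and Kilbertus et al. (2020) compute its sensitivity to confounding in additive noise models. Melnychuk et al. (2023) bound scalar counterfactuals under a curvature restriction, and Nasr-Esfahany and Kiciman (2023) estimate worst-case errors numerically. Zhang et al. (2026) examine failures of monotonicity and of scalar noise by simulation. Jiang et al. (2023) bound interventional quantities using the entropy of a confounder. Our overlap condition is a one-sided relative of the sensitivity model of Tan (2006).

The analytic tool is the transportation inequality of Talagrand (1996). Its form for triangular maps appears in Bogachev et al. (2005). Baptista et al. (2024, Proposition 1) deduce that the Kullback–Leibler error of a triangular flow controls its distance to the true score map. That is the closest earlier estimate, and with the invariance theorem it essentially gives our bound when $H$ is constant. The exponential refinement in Theorem 6(ii) rests on a known sharpening of Talagrand's inequality (see Bai et al., 2023), which we rederive. Passing through the midpoint of two laws to reach Hellinger distance is a standard device in likelihood theory (van de Geer, 2000).

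What we add is the control of rank-changing confounders by mutual information, the exact overlap constant, the matching lower bounds, and the Hellinger inequality for score maps.

## 4. Counterfactual Fairness under Rank-Changing Confounding

We first bound the cost of ignoring $H$. We then show that the bound cannot be improved, and finally treat rare violations.

### 4.1. Counterfactual Fairness when the Confounder Carries Limited Information

We use two assumptions.

**Assumption 4 (Monotonicity Given the Confounder)** *Each map $u\mapsto f_i(u,x_{<i},a,h)$ is strictly increasing.*

The dependence on $h$ is unrestricted. In fact, equations $f_i^0$ with arbitrary noise can always be put in this form. One lets $H$ collect all the noise, and sets $U=0$ and $f_i=f_i^0+u_i$. That choice usually makes $I$ infinite. The results hold for every valid choice of $H$, so one should put into $H$ only what changes ranks.

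**Assumption 5 (Overlap)** *We have $A\perp\!\!\!\perp U\mid H$. For some $\Gamma\ge1$, the law $\pi_h$ of $A$ given $H=h$ satisfies $\pi\le\Gamma\pi_h$ for almost every $h$.*

Thus learning $H$ lowers the probability of any group by a factor of at most $\Gamma$. The case $\Gamma=1$ means that $A$ is independent of $(H,U)$. The joint law of $(H,U_1,\dots,U_n)$ is arbitrary. Define
$$c=\begin{cases}\Gamma+\dfrac{\Gamma(1-p)}{\Gamma-p}&\text{if $A$ is binary and its smaller probability is $p$},\\[2mm] 1+\Gamma&\text{otherwise.}\end{cases}$$
Always $c\le1+\Gamma$, and $c=2$ when $\Gamma=1$.

The information in the confounder and the error of the fit are
$$I=I(H;X\mid A),\qquad \varepsilon=\mathbb E\,\mathrm{KL}(P_A\|Q_A).$$
By the chain rule, $I=\sum_iI_i$ and $\varepsilon=\sum_i\varepsilon_i$, where
$$I_i=I(H;X_i\mid A,X_{<i}),\qquad \varepsilon_i=\mathbb E\,\mathrm{KL}\big(P_A^i(\cdot\mid X_{<i})\,\|\,Q_A^i(\cdot\mid X_{<i})\big).$$

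**Theorem 6** *Suppose Assumptions 4 and 5 hold and $I+\varepsilon<\infty$.*

*(i) For each $i$, we have $\mathbb E(V_i-V_i')^2\le2c(I_i+\varepsilon_i)$. Hence, for every $L$-Lipschitz predictor $g$,*
$$\Delta\le 2c\,(I+\varepsilon)\qquad\text{and}\qquad \mathrm{UF}(g)\le 2cL^2(I+\varepsilon).$$

*(ii) Suppose also that $\mathbb EV_i^2=1$ for all $i$, as is the case when $Q=P$. Then $\mathbb E(V_i-V_i')^2\le c\,(1-e^{-2(I_i+\varepsilon_i)})$, and*
$$\Delta\le cn\big(1-e^{-2(I+\varepsilon)/n}\big).$$

The theorem limits how far any two models of the same data can disagree.

**Corollary 7** *Let two SCMs satisfy Assumptions 4 and 5 with the same ordering and observed law, and with parameters $(c,I)$ and $(\tilde c,\tilde I)$. Take $Q=P$, and let $\Lambda$ and $\tilde\Lambda$ be their conditional laws of $V'$ given $(A,X,A',\xi)$. Then*
$$\big(\mathbb E\,W_2^2(\Lambda,\tilde\Lambda)\big)^{1/2}\le\sqrt{2cI}+\sqrt{2\tilde c\tilde I}.$$
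*If $I=\tilde I=0$, the two SCMs give the same joint law of $(A,X,A',X_{A'})$.*

With $H$ constant, the last sentence is the invariance theorem, read for almost every evidence and intervention value. Two conventions differ without effect. Braun et al. allow decreasing equations, which become increasing when $U_i$ changes sign. They also require monotonicity only on the support of the parents. Redefining $f_i$ off that support changes neither $X$ nor $X_{A'}$ almost surely, because $(A,U)$ and $(A',U)$ have the same law in their setting.

**Certifying a Predictor in Practice** The term $\varepsilon$ is the excess negative log-likelihood, which CGNF training already minimizes. The constant $L$ is under the analyst's control. The quantities $I$ and $\Gamma$ concern an unobserved variable and must be supplied as sensitivity parameters.

For calibration, suppose that $(H,X)$ is Gaussian within groups, with a common covariance. Then $1-e^{-2I_i}$ is the partial $R^2$ of $H$ for $X_i$ given the earlier features. With an exact fit, part (ii) bounds the error in coordinate $i$ by $c$ times this partial $R^2$.

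**Remark 8** *The ordering need not be known if the working model has a common Gaussian copula. Let $Q_a$ be the image of a nondegenerate $\mathcal N(0,\Sigma)$ under a coordinatewise increasing bijection $T_a$. In any ordering the scores are $B^{-1}T_a^{-1}(x)$, where $B$ is the Cholesky factor of $\Sigma$ for that ordering. Since $|B^{-1}z|^2=z^\top\Sigma^{-1}z$, neither $\Delta$ nor $\varepsilon$ depends on the ordering. The bound $\Delta\le2c(I+\varepsilon)$ therefore holds as soon as the assumptions hold for some ordering.*

### 4.2. Optimality for Every Observed Distribution

One might hope to do better by modelling $H$, or by exploiting the particular data at hand. To first order, neither helps.

Fix an observed law in which every $P_a$ has a density, and take $Q=P$. Fix $\Gamma\ge1$ and a budget $\iota\in[0,\infty)$. Let $\mathfrak M$ be the set of SCMs that have this observed law, satisfy Assumptions 4 and 5, and have $I\le\iota$. A *rule* is any function $\hat v(A,X,A')$ that predicts the counterfactual scores. The working model uses the rule $\hat v=V$. The minimax risk is
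$$\mathcal R^*=\inf_{\hat v}\ \sup_{\mathcal M\in\mathfrak M}\ \mathbb E_{\mathcal M}|\hat v-V'|^2 .$$

**Theorem 9** *(i) There is a constant $C$, depending only on $\pi$ and $\Gamma$, such that*
$$2c\iota\Big(1-\frac{C\iota}{n}\Big)\ \le\ \mathcal R^*\ \le\ \sup_{\mathcal M\in\mathfrak M}\Delta\ \le\ 2c\iota .$$

*(ii) Let $\Gamma=1$ and let $A$ be uniform on $m\ge2$ values. For all $n$ and $\iota$, the set of values of $\Delta$ over $\mathfrak M$ is exactly $[0,\,2n(1-e^{-2\iota/n})]$, and*
$$\mathcal R^*=n\Big(1-\frac1m\Big)(1-r^2),\qquad r=\max\Big\{0,\ \frac{me^{-2\iota/n}-1}{m-1}\Big\}.$$

*(iii) For $g(v)=Lv_1$, some model in $\mathfrak M$ has $\mathrm{UF}(g)\ge2cL^2\iota(1-C\iota)$.*

Ignoring the confounder is therefore asymptotically minimax, including the constant, whenever $\iota/n\to0$. This covers weak confounding in a fixed dimension, and confounding of any fixed strength as the dimension grows.

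### 4.3. Counterfactual Fairness when Violations Are Rare but Arbitrary

A small group with non-monotone mechanisms can make $I$ infinite, and a poor fit in the tails can make $\varepsilon$ infinite. Bounded predictors tolerate both.

**Theorem 10** *Suppose Assumptions 4 and 5 hold. Let $g$ be $L$-Lipschitz with values in an interval of length $D$. Then*
$$\mathrm{UF}(g)\le c\,(2L+D)^2\ \mathbb E\,\mathrm{Hel}^2(P_{A,H},Q_A).$$
*In particular, if $\Pr(H\ne h_0)\le\eta$ for some value $h_0$, and $\delta^2=\mathbb E\,\mathrm{Hel}^2(P_A,Q_A)$, then*
$$\mathrm{UF}(g)\le c\,(2L+D)^2\big(\sqrt{3\eta}+\delta\big)^2 .$$

For individuals with $H\neq h_0$, the variable $H$ may record all their noise, and $X_a$ may be any function of $(a,H)$. Their mechanisms may violate both monotonicity and the causal ordering.

## 5. Examples

The following synthetic examples are solved analytically.

**Example 1: A heterogeneous effect** Let $A\in\{0,1\}$ and $N_1,N_2\sim\gamma_1$ be independent, and let $X=(1+sA)N_1+N_2$ with $s>0$. The counterfactual is not a function of $(A,X)$, so the invariance theorem does not apply. The variables $U=N_1+N_2$ and $H=N_1-N_2$ are independent, and
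$$X=(1+sA/2)\,U+(sA/2)\,H .$$
Hence $I=\frac12\Pr(A=1)\log\big(1+s^2/(2+s)^2\big)\le s^2/8$, and an exact fit has $\Delta\le s^2/2$. Although $N_1$ has a large effect on $X$, the bound charges only for the part that changes ranks.

**Example 2: Hidden types with many features** Suppose there are $k$ hidden types, each with its own monotone equations and its own dependent noise, and that Assumption 5 holds with $H$ the type. Then $I\le\log k$. An exact fit has
$$\sum_{i=1}^n\mathbb E(V_i-V_i')^2\le2c\log k$$
for every $n$. At most $2c\log k/\alpha$ latent coordinates have error above $\alpha$, and the error per coordinate tends to zero on average as $n$ grows. The types need not be identifiable. The bound does not reveal which coordinates are the exceptional ones.

**Example 3: Rare rank reversal** Let $A$ be uniform on $\{-1,1\}$ and let $N\sim\gamma_1$ be independent of it. Set $X=AN$ for an independent fraction $\eta$ of the population, and $X=N$ for the rest. Both groups have law $\gamma_1$, and an exact fit gives
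$$\mathrm{UF}(g)=\tfrac\eta2\,\mathbb E\big(g(N)-g(-N)\big)^2.$$
If $H$ records $N$ for the exceptional individuals, then $I=\infty$. Theorem 10 still gives $\mathrm{UF}(g)\le6(2L+D)^2\eta$, which has the correct order in $\eta$.

## 6. Conclusion

Exact invariance under hidden confounding is the zero case of a sharp inequality. Dependence among the monotone noise terms costs nothing. A confounder that changes ranks or affects the protected attribute costs at most $2c$ per nat of information about the features, and an imperfect fit costs at most the same. To first order, no method pays less for the confounder in the worst case.

The guarantees are averages over the population, and they require sensitivity parameters that the data cannot supply. Outside Remark 8 and the exceptional group in Theorem 10, they also require the causal ordering. We have not determined the exact minimax risk at a fixed ratio $\iota/n$ for unbalanced or confounded attributes.

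## Appendix A. Technical Proofs

Besides (1), the chain rule and the data-processing inequality, we use three published facts.

- **Talagrand's inequality.** Every law $\nu$ on $\mathbb R$ satisfies $W_2^2(\nu,\gamma_1)\le2\,\mathrm{KL}(\nu\|\gamma_1)$ (Talagrand, 1996).
- **Monotone couplings.** If two square-integrable real random variables are comonotone, their mean squared difference equals $W_2^2$ between their laws (Santambrogio, 2015, Chapter 2).
- **The Lusin–Souslin theorem.** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image (Kechris, 1995, Section 15).

The idea is to compare $V$ and $V'$ with the scores an analyst would compute if $H$ were observed. Those scores do not change under interventions on $A$.

### A.1. The Upper Bound

Call $F:\mathbb R^n\to\mathbb R^n$ *increasing triangular* if each coordinate $F_i$ depends only on $u_{\le i}$ and is strictly increasing in $u_i$. Under Assumption 4, every solution map $F_{a,h}$ has this property.

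**Lemma 11** *Let $F$ be increasing triangular, let $U\sim\mu$, and let $P$ be the law of $F(U)$. Then $R_P(F(U),\xi)=R_\mu(U,\xi)$ almost surely.*

**Proof** The map $u_{<i}\mapsto F(u)_{<i}$ is injective, as one sees at the first coordinate where two arguments differ. By the Lusin–Souslin theorem, $U_{<i}$ and $F(U)_{<i}$ generate the same $\sigma$-field. So $P^i(\cdot\mid F(U)_{<i})$ is almost surely the image of $\mu^i(\cdot\mid U_{<i})$ under $F_i(U_{<i},\cdot)$. This map is strictly increasing. The masses below and at $F_i(U)$ therefore equal the masses below and at $U_i$, and the $i$-th scores agree. ■

**Lemma 12** *Let $p,q$ be laws on $\mathbb R$ with $\mathrm{KL}(p\|q)<\infty$. Let $Y\sim p$, let $\zeta$ be independent and uniform on $(0,1)$, and put $S_p=r_p(Y,\zeta)$ and $S_q=r_q(Y,\zeta)$. Then $\mathbb ES_q^2<\infty$, and for every $\lambda>0$,*
$$\mathbb E(\lambda S_q-S_p)^2\le2\,\mathrm{KL}(p\|q)+(\lambda^2-1)\,\mathbb ES_q^2-2\log\lambda .$$

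**Proof** Let $\nu_\lambda$ be the law of $\lambda S_q$. By (1), $S_p$ is standard normal, and $S_q$ would be standard normal if $Y$ had law $q$. Data processing gives $\mathrm{KL}(\nu_1\|\gamma_1)\le\mathrm{KL}(p\|q)$. In particular, $\nu_1$ has a density and a finite second moment. A change of variables gives
$$\mathrm{KL}(\nu_\lambda\|\gamma_1)=\mathrm{KL}(\nu_1\|\gamma_1)+\tfrac12(\lambda^2-1)\,\mathbb ES_q^2-\log\lambda .$$

Since $p\ll q$, the arguments of $\Phi^{-1}$ in $S_p$ and $S_q$ lie in $(0,1)$ almost surely. On that event, both scores are nondecreasing functions of $(Y,\zeta)$ in the lexicographic order. Hence $S_p$ and $\lambda S_q$ are comonotone, and
$$\mathbb E(\lambda S_q-S_p)^2=W_2^2(\nu_\lambda,\gamma_1)\le2\,\mathrm{KL}(\nu_\lambda\|\gamma_1).\qquad■$$

**Lemma 13** *(i) Let $\nu$ be a law with $\pi\le\Gamma\nu$. For every real function $\psi$ and every $w\in\mathbb R$,*
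$$\iint(\psi(a)-\psi(a'))^2\,\nu(da)\,\pi(da')\le c\int(\psi-w)^2\,d\nu .$$

*(ii) There are a law $\nu$ with $\pi/\Gamma\le\nu\le K\pi$ for some finite $K$, and a function $\varphi$ with $|\varphi|\le1$, such that*
$$\iint(\varphi(a)-\varphi(a'))^2\,\nu(da)\,\pi(da')=c\int\varphi^2\,d\nu>0 .$$

**Proof** (i) Assume the right side is finite, and let $\bar\psi=\int\psi\,d\nu$. Expanding the square around $\bar\psi$ removes the cross term, so the left side equals
$$\int(\psi-\bar\psi)^2d\nu+\int(\psi-\bar\psi)^2d\pi\le(1+\Gamma)\operatorname{Var}_\nu\psi .$$
Also $\operatorname{Var}_\nu\psi\le\int(\psi-w)^2d\nu$. This proves the non-binary case.

In the binary case, write $\pi=(p,1-p)$ and $\nu=(q,1-q)$. The left side equals
$$\Big(\frac pq+\frac{1-p}{1-q}\Big)\operatorname{Var}_\nu\psi .$$
The factor is convex in $q\in[p/\Gamma,\,1-(1-p)/\Gamma]$. Its endpoint values are $\ell(p)$ and $\ell(1-p)$, where $\ell(t)=\Gamma+\Gamma(1-t)/(\Gamma-t)$. The function $\ell$ is nonincreasing and $p\le1-p$, so the maximum is $\ell(p)=c$.

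(ii) In the binary case, take $q=p/\Gamma$ and a nonzero $\varphi$ with $|\varphi|\le1$ and $\nu$-mean zero.

Otherwise, partition the range of $A$ into sets $B_1,B_2,B_3$ of positive probability. Let $\nu=\pi/\Gamma$ on $B_1\cup B_2$. On $B_3$, let $\nu$ be the multiple of $\pi$ that gives total mass one; this multiple is at least $1$. Take $\varphi$ to be a small positive multiple of $\mathbf 1_{B_1}/\pi(B_1)-\mathbf 1_{B_2}/\pi(B_2)$. Then $\int\varphi\,d\nu=0$ and $\int\varphi^2d\pi=\Gamma\int\varphi^2d\nu$, which gives the equality. ■

Let $\mu_h$ be the law of $U$ given $H=h$, and define
$$W=R_{\mu_H}(U,\xi).$$

**Proposition 14** *Suppose Assumptions 4 and 5 hold. Then $W=R_{P_{A,H}}(X,\xi)$ almost surely. Moreover, for all real functions $g_1,g_2$ on $\mathbb R^n$,*
$$\mathbb E\big(g_1(V)-g_1(V')\big)^2\le c\,\mathbb E\big(g_1(V)-g_2(W)\big)^2.\tag{2}$$

**Proof** Given $(A,H)=(a,h)$, the noise $U$ has law $\mu_h$, because $A\perp\!\!\!\perp U\mid H$. Thus $P_{a,h}$ is the image of $\mu_h$ under $F_{a,h}$, and Lemma 11 gives the first claim.

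For the second claim, condition on $(H,U,\xi)$. This fixes the number $w=g_2(W)$ and the function
$$\psi(a)=g_1\big(R_{Q_a}(F_{a,H}(U),\xi)\big).$$
The conditional law of $(A,A')$ is $\pi_H\otimes\pi$, and we have $g_1(V)=\psi(A)$ and $g_1(V')=\psi(A')$. Apply Lemma 13(i) with $\nu=\pi_H$ and take expectations. ■

**Proof of Theorem 6** Let $p$ and $q$ be the random laws $P^i_{A,H}(\cdot\mid X_{<i})$ and $Q^i_A(\cdot\mid X_{<i})$. Splitting their log-likelihood ratio at $P^i_A(\cdot\mid X_{<i})$ gives
$$\kappa_i:=\mathbb E\,\mathrm{KL}(p\|q)=I_i+\varepsilon_i .$$

Given $(A,H,X_{<i})$, the variable $X_i$ has law $p$ and $\xi_i$ is independent and uniform. Also $V_i=r_q(X_i,\xi_i)$ by definition, and $W_i=r_p(X_i,\xi_i)$ by Proposition 14. Apply Lemma 12 conditionally and average. The case $\lambda=1$ gives $\mathbb E(V_i-W_i)^2\le2\kappa_i$, so $\mathbb EV_i^2<\infty$. For general $\lambda$, combine the lemma with (2), taking $g_1(v)=\lambda v_i$ and $g_2(w)=w_i$:
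$$\lambda^2\,\mathbb E(V_i-V_i')^2\le c\big[2\kappa_i+(\lambda^2-1)\mathbb EV_i^2-2\log\lambda\big].$$

The choice $\lambda=1$ gives the coordinate bound in (i). Summing over $i$ and using $\mathrm{UF}(g)\le L^2\Delta$ gives the rest of (i).

If $\mathbb EV_i^2=1$, the choice $\lambda=e^{\kappa_i}$ gives $\mathbb E(V_i-V_i')^2\le c(1-e^{-2\kappa_i})$. Summing and using the concavity of $x\mapsto1-e^{-2x}$ proves (ii). When $Q=P$, the moment condition follows from (1). ■

**Proof of Corollary 7** The vector $(A,X,A',\xi)$ has the same law in both models, and $V$ is the same function of it. In the first model, $\mathbb E\,W_2^2(\Lambda,\delta_V)=\Delta\le2cI$, where $\delta_V$ is the point mass at $V$. The same holds in the second model with $\tilde c\tilde I$. The triangle inequality for $W_2$ and Minkowski's inequality give the bound.

By (1), $X=G_{P_A}(V)$ almost surely. By Assumption 5, the law of $(A',H,U,\xi)$ is at most $\Gamma$ times that of $(A,H,U,\xi)$. Hence also $X_{A'}=G_{P_{A'}}(V')$ almost surely. If $I=0$, then $V'=V$, so
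$$X_{A'}=G_{P_{A'}}\big(R_{P_A}(X,\xi)\big)\quad\text{almost surely}.$$
The right side involves only the observed law. ■

### A.2. The Lower Bounds

Each $P_a$ has a density, so we may choose all its successive conditional laws to be atomless. Then $G_{P_a}$ is increasing triangular and maps $\gamma_n$ to $P_a$. Also $R_{P_a}(G_{P_a}(v),\xi)=v$ for every $v$.

We construct SCMs by specifying score vectors $V_a$ and setting $X_a=G_{P_a}(V_a)$. In each construction, the $i$-th coordinate of $V_a$ is a function of $(U_i,a,H)$ that is strictly increasing in $U_i$, so Assumption 4 holds. In each, $V_A$ is standard normal given $A$, so the observed law is the prescribed one. The scores of Definition 3 are then $V=V_A$ and $V'=V_{A'}$, and $I=I(H;V\mid A)$.

**Proof of Theorem 9(i) and (iii)** The two upper bounds in (i) follow from the rule $\hat v=V$ and Theorem 6.

For the lower bound, take $\nu$ and $\varphi$ from Lemma 13(ii). Choose $\beta\in(0,1)$ such that
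$$\nu_0=\frac{\pi-\beta\nu}{1-\beta}\ge\frac\pi\Gamma .$$
If $\Gamma>1$, any small $\beta$ works because $\nu\le K\pi$. If $\Gamma=1$, any $\beta$ works because $\nu=\pi$.

Let $J\sim\mathrm{Bernoulli}(\beta)$. Draw $A$ from $\nu$ if $J=1$ and from $\nu_0$ if $J=0$, so that $A\sim\pi$. Let $U,Z\sim\gamma_n$ be independent of each other and of $(A,J)$, and put $H=(J,Z)$. Assumption 5 holds. For $t\in[0,1]$, define
$$\theta_a=tJ\varphi(a),\qquad V_a=U\cos\theta_a+Z\sin\theta_a .$$
We have $\cos\theta_a>0$, and $V_A\sim\gamma_n$ given $(A,J)$. With $b=\beta\int\varphi^2d\nu>0$, Lemma 13(ii) gives
$$\mathbb E\theta_A^2=bt^2,\qquad\mathbb E(\theta_A-\theta_{A'})^2=cbt^2 .$$

The formula for the divergence between Gaussian laws gives $I=-n\,\mathbb E\log\cos\theta_A$. For $|x|\le1$ we have $x^2/2\le-\log\cos x\le x^2(1+x^2)/2$. Therefore
$$nbt^2\le2I\le nbt^2(1+t^2).\tag{3}$$

Given $(A,A',J)$, the pairs $(V_i,V_i')$ are independent and standard bivariate normal, with correlation $\cos(\theta_A-\theta_{A'})$. Every rule is a function of $(A,A',V)$, so its risk is at least that of $\mathbb E[V'\mid A,A',J,V]$. Using $\sin^2x\ge x^2-x^4/3$ and $|\theta_A-\theta_{A'}|\le2t$, we obtain
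$$\mathbb E|\hat v-V'|^2\ge n\,\mathbb E\sin^2(\theta_A-\theta_{A'})\ge ncbt^2\big(1-\tfrac43t^2\big).\tag{4}$$

Set $C=5/b$. If $\iota\ge nb/5$, the claimed lower bound is nonpositive. Otherwise, continuity and (3) give a $t\in[0,1]$ with $I=\iota$. This $t$ satisfies $t^2\le2\iota/(nb)<2/5$ and $nbt^2\ge2\iota(1-t^2)$. The model lies in $\mathfrak M$, and the right side of (4) is at least
$$2c\iota(1-t^2)\big(1-\tfrac43t^2\big)\ge2c\iota\big(1-\tfrac73t^2\big)\ge2c\iota\Big(1-\frac{C\iota}n\Big).$$
This proves (i).

For (iii), rotate only the first coordinate, and let the other coordinates of $V_a$ equal those of $U$. The same calculation with $n=1$ and the rule $\hat v=V_1$ gives $\mathbb E(V_1-V_1')^2\ge2c\iota(1-C\iota)$. ■

**Proof of Theorem 9(ii)** Put $\rho_0=e^{-2\iota/n}$. Theorem 6(ii) gives $\Delta\le2n(1-\rho_0)$ on $\mathfrak M$.

To attain every smaller value, let $Z_1,\dots,Z_m$ be jointly Gaussian vectors, each with law $\gamma_n$. Let the cross-covariance of any two be $-1/(m-1)$ times the identity. Let $H=(Z_1,\dots,Z_m)$, $U\sim\gamma_n$ and $A$ be independent. For $\rho\in[\rho_0,1]$, set
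$$V_a=\sqrt\rho\,U+\sqrt{1-\rho}\,Z_a .$$
Then $I=-\frac n2\log\rho\le\iota$, so the model lies in $\mathfrak M$. For $a\ne a'$, corresponding coordinates of $V_a$ and $V_{a'}$ have correlation $s(\rho)=(m\rho-1)/(m-1)$. Hence
$$\Delta=2n(1-1/m)(1-s(\rho))=2n(1-\rho),$$
which covers the whole interval.

In this model, the smallest risk of any rule is the expected conditional variance $n(1-1/m)(1-s(\rho)^2)$. The choice $\rho=\max\{\rho_0,1/m\}$ has $s(\rho)=r$. This proves the lower bound on $\mathcal R^*$.

For the upper bound, take any model in $\mathfrak M$. Since $A$ is independent of $(H,U)$, each of $V$ and $V'$ is standard normal given $(A,A')$. Put $\sigma=\frac1n\mathbb E[\langle V,V'\rangle\mid A\ne A']$. Then $\Delta=2n(1-1/m)(1-\sigma)$, so the bound on $\Delta$ gives $\sigma\ge s(\rho_0)$. It follows that $r\sigma\ge r^2$. The rule that predicts $V$ when $A'=A$ and $rV$ otherwise has risk
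$$n(1-1/m)(1-2r\sigma+r^2)\le n(1-1/m)(1-r^2).\qquad■$$

### A.3. The Hellinger Bound

**Lemma 15** *Let $P,Q$ be any laws on $\mathbb R^n$, let $Y\sim P$, and let $\tau\ge0$. Then*
$$\mathbb E\min\big\{|R_P(Y,\xi)-R_Q(Y,\xi)|,\ \tau\big\}^2\le(2+\tau)^2\,\mathrm{Hel}^2(P,Q).$$

**Proof** Let $M=(P+Q)/2$. Write $p=dP/dM=1+s$ and $q=dQ/dM=1-s$, where $|s|\le1$. All integrals below are with respect to $M$ and the law of $\xi$.

Lemma 12 with $\lambda=1$, applied to each conditional law and summed by the chain rule, gives $\int p\,|R_P-R_M|^2\le2\,\mathrm{KL}(P\|M)$. The same holds for $Q$. Minimizing over $z$ shows that, for all vectors $x,y,z$,
$$p|x-z|^2+q|y-z|^2\ge\frac{pq}{p+q}|x-y|^2=\frac{pq}2|x-y|^2 .$$
Therefore
$$\int pq\,|R_P-R_Q|^2\le4\int(p\log p+q\log q).$$

As functions of $s$, both $p\log p+q\log q$ and $(\sqrt p-\sqrt q)^2=2-2\sqrt{1-s^2}$ vanish at $0$ together with their first derivatives. Their second derivatives are $2(1-s^2)^{-1}$ and $2(1-s^2)^{-3/2}$. The first function is thus at most the second on $[-1,1]$, and
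$$\int pq\,|R_P-R_Q|^2\le4\,\mathrm{Hel}^2(P,Q).\tag{5}$$

Because $p+q=2$, the product $pq$ is the harmonic mean of $p$ and $q$ and lies between them. Hence $\sqrt p\le\sqrt{pq}+|\sqrt p-\sqrt q|$, and
$$\sqrt p\,\min\{|R_P-R_Q|,\tau\}\le\sqrt{pq}\,|R_P-R_Q|+\tau\,|\sqrt p-\sqrt q| .$$
Take $L^2$ norms and use (5). ■

**Proof of Theorem 10** We may assume $L>0$. Inequality (2) with $g_1=g_2=g$ gives
$$\mathrm{UF}(g)\le c\,\mathbb E\big(g(V)-g(W)\big)^2\le cL^2\,\mathbb E\min\{|V-W|,\,D/L\}^2 .$$
Condition on $(A,H)$. By Proposition 14, Lemma 15 applies to the pair $(P_{A,H},Q_A)$ with $\tau=D/L$. This proves the first bound.

For the second, put $z_a=\Pr(H=h_0\mid A=a)^{1/2}$. Then $P_a\ge z_a^2P_{a,h_0}$, so $\mathrm{Hel}^2(P_{a,h_0},P_a)\le2(1-z_a)$. Every squared Hellinger distance is at most $2$, and $2z_a^2\le1+z_a$. Thus
$$\mathbb E\big[\mathrm{Hel}^2(P_{A,H},P_A)\mid A=a\big]\le2z_a^2(1-z_a)+2(1-z_a^2)\le3(1-z_a^2).$$
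Averaging over $A$ gives at most $3\eta$. The triangle inequality for $\mathrm{Hel}$ and Minkowski's inequality now give
$$\big(\mathbb E\,\mathrm{Hel}^2(P_{A,H},Q_A)\big)^{1/2}\le\sqrt{3\eta}+\delta.\qquad■$$
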